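# String Gaussian Processes by Pathwise Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Kom Samo and Roberts (2016) on which *string Gaussian processes* rest. The theorem says that Gaussian processes on adjacent intervals can be joined, through shared values and derivatives, into one process that is continuously differentiable in mean square. Firstly, we write the joined process explicitly: on each interval it is an ordinary Gaussian process plus a random linear combination of four deterministic functions. Secondly, we read every assertion of the theorem off this formula, with no consistency conditions to check and no limit to pass through a conditional expectation. Finally, we note that the proof needs less smoothness than the original statement assumes, and that the original assumptions already give continuously differentiable sample paths. The formula is an application of Matheron's classical conditioning rule.

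## 1. Introduction

A function whose behaviour changes across its domain is naturally modelled by a different Gaussian process (GP) on each region. If the local processes are independent, however, the model jumps where two regions meet. The *string GPs* of Kom Samo and Roberts (2016) avoid this on an interval. The value and derivative at the successive boundary times form a Gaussian Markov chain. Given that chain, the pieces, or *strings*, are independent GPs pinned at both ends. The main theorem of that paper, its Theorem 2, states that such a process exists and is $\mathcal C^1$ in mean square.

The original proof works with distributions. It specifies all finite-dimensional laws, checks that they are consistent, obtains differentiability given the boundary conditions, and then removes the conditioning. Our starting point is that pinning a GP at two times only adds to it a smooth function with four random coefficients. We can therefore build the process from random variables that already exist. Its marginals are then automatically consistent, and it can be differentiated term by term.

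Our contribution is the resulting proof. It covers the whole theorem and uses no lemma of the original paper. The complete argument, including the construction of the derivative of a GP, is in Appendices B and C, and it rests on three textbook facts listed in Appendix A.

Section 2 reviews earlier work. Section 3 states the theorem and gives a consequence and an example. Section 4 compares the two proofs, and Section 5 discusses limitations and extensions.

## 2. Related Work

### 2.1 Joining Local Gaussian Processes

The theorem was first stated in Kom Samo and Roberts (2015) and is proved in Appendix C of Kom Samo and Roberts (2016). We know of no proof other than theirs. Reece et al. (2015) also make neighbouring regions independent given a boundary value and derivative, working with covariance matrices and treating the boundary covariance as a parameter. Park and Apley (2018) instead condition independent local GPs to agree at chosen boundary points, which in general gives a different law.

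### 2.2 Conditioning Through Random Variables

A conditioned Gaussian vector can be obtained from an unconditioned one by adding a linear correction. This is known in geostatistics as conditioning by kriging, or Matheron's rule (Journel and Huijbregts, 1978). Wilson et al. (2021) develop the rule for GPs and recount its history. Our verification of the conditional law is their moment calculation. The same formula is called the orthogonal representation of a Gaussian bridge (Sottinen and Yazigi, 2014).

Writing a process as an interpolant of its boundary values plus independent bridges is also an old idea, familiar from Lévy's construction of Brownian motion. Recent instances include the bridge representation of fields on metric graphs in Bolin et al. (2026, Theorem 5.6), and the treatment of random boundary values on one interval in the preprint *Tying up loose ends* (2026).

### 2.3 Our Approach

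We apply Matheron's rule to each string, with a random target that neighbouring strings share. We obtain mean-square derivatives by the classical Cauchy argument of Loève (1978). Neither device is new. What we add is the observation that together they prove the whole theorem, and we write out both calculations in full.

## 3. Construction of String Gaussian Processes

A process is *$\mathcal C^1$ in the $L^2$ sense* if $t\mapsto X_t$ is a continuously differentiable curve in $L^2$. Derivatives at the ends of an interval are one-sided. Vectors are columns, and $(u,v)$ denotes $u$ stacked on $v$.

We call a symmetric positive semi-definite function $k(x,y)$ on $[a,b]^2$ **admissible** if $k$, $\partial_xk$, $\partial_yk$ and $\partial_x\partial_yk$ exist and are continuous. Every $\mathcal C^2$ kernel is admissible. For such a kernel and a $\mathcal C^1$ function $m$ on $[a,b]$, put

$$
\mathbf M_t=\begin{bmatrix}m(t)\\ m'(t)\end{bmatrix},\qquad
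\mathbf K_{s;t}=\begin{bmatrix}k(s,t)&\partial_yk(s,t)\\ \partial_xk(s,t)&\partial_x\partial_yk(s,t)\end{bmatrix}.
$$

**Proposition 1 (Derivative Gaussian processes).** *Let $X$ be a GP on $[a,b]$ with $\mathcal C^1$ mean $m$ and admissible kernel $k$. Then $X$ is $\mathcal C^1$ in the $L^2$ sense, and $D_t=(X_t,X'_t)$ is an $\mathbb R^2$-valued Gaussian process with $\mathrm E D_t=\mathbf M_t$ and $\operatorname{cov}(D_s,D_t)=\mathbf K_{s;t}$.*

**Proof.** This classical result is proved in Appendix B. ∎

Let $B=(D_a,D_b)\in\mathbb R^4$, and write

$$
G=\operatorname{cov}(B,B)=\begin{bmatrix}\mathbf K_{a;a}&\mathbf K_{a;b}\\ \mathbf K_{b;a}&\mathbf K_{b;b}\end{bmatrix},\qquad
C(t)=\operatorname{cov}(D_t,B)=\begin{bmatrix}\mathbf K_{t;a}&\mathbf K_{t;b}\end{bmatrix}.
$$

We call $k$ **non-degenerate** if $G$ is invertible. Kom Samo and Roberts (2016) express this by saying that $k$ is neither degenerate at $a$ nor degenerate at $b$ given $a$. Section 5.2.2 also covers a more permissive reading of their definition.

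For a non-degenerate kernel, set $\Lambda(t)=C(t)G^{-1}$. The block rows of $G$ are $C(a)$ and $C(b)$, so

$$
\Lambda(a)=\begin{bmatrix}\mathrm{Id}&0\end{bmatrix},\qquad \Lambda(b)=\begin{bmatrix}0&\mathrm{Id}\end{bmatrix}. \tag{1}
$$

The second row of $C(t)$ is continuous and is the derivative of the first, so

$$
\Lambda(t)=\begin{bmatrix}\lambda(t)\\ \lambda'(t)\end{bmatrix}\quad\text{for a }\mathcal C^1\text{ row vector }\lambda(t). \tag{2}
$$

The **conditional derivative Gaussian process** with boundary conditions $u\in\mathbb R^2$ at $a$ and $v\in\mathbb R^2$ at $b$ is the $\mathbb R^2$-valued Gaussian process with mean and covariance

$$
\mathbf M_t+\Lambda(t)\big((u,v)-\mathrm EB\big)\qquad\text{and}\qquad \mathbf K_{s;t}-C(s)G^{-1}C(t)^T. \tag{3}
$$

This agrees with the original definition. The leading entries in (3) are the conditional mean and kernel of Kom Samo and Roberts (2016, Equations 3 and 4), and the other entries are their derivatives.

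### 3.1 String Gaussian Processes on an Interval

**Theorem 2 (String Gaussian process).** *Let $a_0<\dots<a_K$, $I=[a_0,a_K]$ and $I_j=[a_{j-1},a_j]$. For $1\le j\le K$, let $m_j$ be a $\mathcal C^1$ function on $I_j$ and $k_j$ an admissible, non-degenerate kernel on $I_j^2$, with associated matrices $\mathbf M^j$ and $\mathbf K^j$. Put $\mu_0=\mathbf M^1_{a_0}$ and $\Sigma_0=\mathbf K^1_{a_0;a_0}$, and for $j\ge1$ put*

$$
A_j=\mathbf K^j_{a_j;a_{j-1}}\big(\mathbf K^j_{a_{j-1};a_{j-1}}\big)^{-1},
$$

$$
\mu_j(x)=\mathbf M^j_{a_j}+A_j\big(x-\mathbf M^j_{a_{j-1}}\big),\qquad
\Sigma_j=\mathbf K^j_{a_j;a_j}-A_j\mathbf K^j_{a_{j-1};a_j}.
$$

*(A) There is an $\mathbb R^2$-valued process $SD_t=(z_t,z'_t)$, $t\in I$, with the following two properties.*

*1) The vector $(SD_{a_0},\dots,SD_{a_K})$ has density*

$$
p_b(x_0,\dots,x_K)=p_{\mathcal N}(x_0;\mu_0,\Sigma_0)\prod_{j=1}^Kp_{\mathcal N}\big(x_j;\mu_j(x_{j-1}),\Sigma_j\big), \tag{4}
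$$

*where $p_{\mathcal N}(\cdot\,;\mu,\Sigma)$ is the density of $\mathcal N(\mu,\Sigma)$.*

*2) Given $SD_{a_j}=x_j$ for all $j$, the restrictions of $SD$ to the intervals $]a_{j-1},a_j[$ are independent. The $j$-th restriction is the conditional derivative Gaussian process of $(m_j,k_j)$ with boundary conditions $x_{j-1}$ and $x_j$.*

*(B) The process $(z_t)_{t\in I}$ is $\mathcal C^1$ in the $L^2$ sense, with $L^2$ derivative $(z'_t)_{t\in I}$.*

**Proof.** We draw the boundary conditions $\xi_0,\dots,\xi_K$ from (4). Independently, we draw an unconditioned derivative process $D^j$ on each $I_j$. We then move its two ends to the required positions:

$$
SD_t=D^j_t+\Lambda_j(t)\begin{bmatrix}\xi_{j-1}-D^j_{a_{j-1}}\\ \xi_j-D^j_{a_j}\end{bmatrix},\qquad t\in I_j. \tag{5}
$$

Appendix C checks that this process satisfies (A) and (B). ∎

The original theorem is the case of $\mathcal C^3$ kernels. Admissibility also allows the Matérn 3/2 kernel, which is used in the original experiments and is $\mathcal C^2$ but not $\mathcal C^3$.

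### 3.2 Pathwise Regularity

Kom Samo and Roberts (2016, Section 3.2) obtain $\mathcal C^1$ sample paths under an additional condition on the conditioned strings. Under their smoothness hypothesis nothing more needs to be assumed.

**Corollary 3 (Smooth sample paths).** *If the kernels in Theorem 2 are $\mathcal C^3$, then $SD$ can be chosen so that almost every path of $z$ is $\mathcal C^1$ on $I$ with derivative $z'$.*

**Proof.** See Appendix D. ∎

### 3.3 Illustration

Take $m_j=0$ and $k_j(s,t)=1+st+s^2t^2+s^3t^3$. The corresponding GP is a cubic polynomial with independent standard normal coefficients. The map from a cubic to its values and derivatives at two distinct points is a linear bijection. Hence $G$ is invertible and $D_t$ is a linear function of $B$, necessarily $D_t=\Lambda(t)B$. Formula (5) reduces to $SD_t=\Lambda_j(t)(\xi_{j-1},\xi_j)$, so $z$ is the cubic Hermite spline through the random boundary conditions.

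## 4. Comparison with the Original Proof

The table lists the steps of the two proofs. Appendix labels in the middle column refer to Kom Samo and Roberts (2016).

| Step | Original proof | Present proof |
|---|---|---|
| Derivative of a GP | Positive semi-definiteness by Taylor expansion, Kolmogorov extension, and a further expansion to identify the derivative (B) | One identity for difference quotients |
| Existence | Joint densities, extension to omitted boundary times, an ordering convention, and permutation and marginalisation checks (C.1) | Formula (5) and one covariance expansion |
| Boundary conditions | Shown to be jointly Gaussian by a lemma and an induction (G and H) | Defined as an affine function of Gaussian noise |
| Mean-square regularity | Conditional limits, a split into mean and variance, and passage from almost sure to $L^2$ convergence, done once for differentiability and once for continuity (C.2) | Differentiation of (5) |

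Both proofs use the existence of an ordinary GP with a given kernel. Beyond that fact, ours needs no extension theorem.

The original existence proof also uses a conditional density for the values inside a string. Section 3.3 shows that such a density need not exist under the hypotheses of the theorem. That proof can be repaired by using measures in place of densities. With (5), the issue does not arise.

## 5. Discussion

On each string, a string GP differs from an ordinary GP by a random element of a fixed four-dimensional space of $\mathcal C^1$ functions. This accounts for both its existence and its regularity. Since (5) is affine in a jointly Gaussian family, it also shows that $SD$ is a Gaussian process, which the original paper proves separately.

### 5.1 Limitations

We treat the construction only, and say nothing new about inference or its cost. The argument uses the fact that neighbouring strings share finitely many random variables. It does not directly apply to regions of $\mathbb R^d$ that meet along whole faces.

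### 5.2 Extensions

#### 5.2.1 Other Boundary Laws

The proofs of (A-2) and (B) use only that $(\xi_0,\dots,\xi_K)$ is square-integrable and independent of the $D^j$. Theorem 2 therefore holds with (4) replaced by any law with finite second moments, whether or not it is Gaussian or Markov.

#### 5.2.2 Singular Boundary Covariances

The original paper describes degeneracy at $b$ given $a$ in two ways: the vector $(D_a,D_b)$ is degenerate, or both coordinates of $D_b$ have zero variance given $D_a$. We have followed the first, since that paper goes on to invert $G$. The second excludes fewer kernels. For instance, it allows $1+st+s^2t^2$ on $[0,1]$, for which $\Sigma_1=\left[\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right]$ is singular. In such cases (4) has to be read as the law of the Markov chain with those Gaussian transitions.

Our proof covers this reading as well. Assume only that each $\mathbf K^j_{a_{j-1};a_{j-1}}$ is invertible, and replace $G_j^{-1}$ by the Moore–Penrose inverse $G_j^+$, as usual in Gaussian conditioning. In the notation of Appendix C, and with $L=\left[\begin{smallmatrix}\mathrm{Id}&0\\A_j&\mathrm{Id}\end{smallmatrix}\right]$,

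$$
G_j=L\begin{bmatrix}\mathbf K^j_{a_{j-1};a_{j-1}}&0\\0&\Sigma_j\end{bmatrix}L^T,\qquad
(\xi_{j-1},\xi_j)-\mathrm EB_j=L\begin{bmatrix}\xi_{j-1}-\mathbf M^j_{a_{j-1}}\\ \eta_j\end{bmatrix}.
$$

A centred random vector lies almost surely in the range of its covariance matrix. Applying this to $\eta_j$ and to $B_j-\mathrm EB_j$ shows that $V_j$ lies almost surely in the range of $G_j$. Thus $G_jG_j^+V_j=V_j$ almost surely, which replaces (1). The covariance calculation is unchanged because $G_j^+G_jG_j^+=G_j^+$, and so is the proof of (B).

## Appendix A. Standard Facts

The proofs of Proposition 1 and Theorem 2 use the following facts. Gaussian vectors may be degenerate.

**(F1)** For every mean function and every symmetric positive semi-definite kernel, there is a GP with that mean and kernel (Dudley, 2002, Theorem 12.1.3).

**(F2)** An $L^2$ limit of Gaussian vectors is Gaussian. Indeed, the means and covariances converge, and hence so do the characteristic functions.

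**(F3)** If $\xi$ and $W$ are independent random vectors and $f$ is Borel, then the conditional law of $f(\xi,W)$ given $\xi=x$ is the law of $f(x,W)$. This follows from Fubini's theorem.

## Appendix B. Proof of Proposition 1

Since $m$ is $\mathcal C^1$, we may subtract it and assume $m=0$. Write $r=\partial_x\partial_yk$, and let $Q_{t,h}=(X_{t+h}-X_t)/h$ for $h\neq0$ with $t+h\in[a,b]$. Two applications of the fundamental theorem of calculus give

$$
\mathrm E(Q_{s,h}Q_{t,l})=\int_0^1\!\!\int_0^1r(s+uh,\,t+vl)\,du\,dv\ \longrightarrow\ r(s,t)\qquad(h,l\to0). \tag{6}
$$

Taking $s=t$, we get $\mathrm E(Q_{t,h}-Q_{t,l})^2\to0$. As $L^2$ is complete, $Q_{t,h}$ has a limit $X'_t$, and $D=(X,X')$ is a centred Gaussian process by (F2).

Inner products pass to $L^2$ limits. Hence $\mathrm E(X_sX'_t)=\partial_yk(s,t)$, $\mathrm E(X'_sX_t)=\partial_xk(s,t)$ and, by (6), $\mathrm E(X'_sX'_t)=r(s,t)$. Finally,

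$$
\mathrm E(X'_s-X'_t)^2=r(s,s)-2r(s,t)+r(t,t)\ \longrightarrow\ 0\qquad(s\to t), \tag{7}
$$

so $X'$ is continuous in $L^2$. ∎

## Appendix C. Proof of Theorem 2

An index $j$ on $D$, $B$, $G$, $C$, $\Lambda$ or $\lambda$ refers to the string $(m_j,k_j)$ on $I_j$. Each $\Sigma_j$ is positive definite: $\Sigma_0$ is a diagonal block of $G_1$, and for $j\ge1$, $\Sigma_j$ is a Schur complement in $G_j$.

Using (F1) and a product space, take GPs $X^j\sim\mathcal{GP}(m_j,k_j)$ for $1\le j\le K$ and vectors $\eta_j\sim\mathcal N(0,\Sigma_j)$ for $0\le j\le K$, all independent. Proposition 1 gives $D^j=(X^j,X^{j\prime})$. Define

$$
\xi_0=\mu_0+\eta_0,\qquad \xi_j=\mu_j(\xi_{j-1})+\eta_j,\qquad V_j=(\xi_{j-1},\xi_j)-B_j.
$$

These vectors are square-integrable because each $\mu_j$ is affine. As in (5), set

$$
SD_t=D^j_t+\Lambda_j(t)V_j,\qquad t\in I_j.
$$

By (1), the right-hand side equals $\xi_{j-1}$ at $t=a_{j-1}$ and $\xi_j$ at $t=a_j$. The definitions on adjacent intervals therefore agree, and $SD$ is a process on $I$ with $SD_{a_j}=\xi_j$ for every $j$.

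### C.1 Proof of Theorem 2 (A)

1) The vector $\xi_0$ has law $\mathcal N(\mu_0,\Sigma_0)$. Given $\xi_0,\dots,\xi_{j-1}$, the vector $\xi_j$ has law $\mathcal N(\mu_j(\xi_{j-1}),\Sigma_j)$. Multiplying the densities gives (4).

2) The vector $\xi=(\xi_0,\dots,\xi_K)$ is independent of $(D^1,\dots,D^K)$. Apply (F3) at any finite set of times. Given $\xi=(x_0,\dots,x_K)$, the restrictions of $SD$ then have the joint law of the processes

$$
D^j_t+\Lambda_j(t)\big((x_{j-1},x_j)-B_j\big),\qquad t\in I_j,\quad 1\le j\le K.
$$

The $j$-th of these is an affine function of $D^j$ alone, so they are independent and Gaussian. Its mean is the mean in (3). Dropping the index $j$, its covariance is

$$
\mathbf K_{s;t}-\Lambda(s)C(t)^T-C(s)\Lambda(t)^T+\Lambda(s)G\Lambda(t)^T=\mathbf K_{s;t}-C(s)G^{-1}C(t)^T,
$$

because each of the three products on the left equals $C(s)G^{-1}C(t)^T$. This is the covariance in (3).

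### C.2 Proof of Theorem 2 (B)

By (2), the coordinates of $SD$ on $I_j$ are

$$
z_t=X^j_t+\lambda_j(t)V_j,\qquad z'_t=X^{j\prime}_t+\lambda_j'(t)V_j. \tag{8}
$$

Here $X^j$ is a $\mathcal C^1$ curve in $L^2$, $\lambda_j$ is a deterministic $\mathcal C^1$ function, and $V_j$ is a square-integrable vector that does not depend on $t$. So $z$ is a $\mathcal C^1$ curve in $L^2$ on each closed interval $I_j$, with derivative $z'$. At an inner boundary time $a_j$, both one-sided derivatives equal the second coordinate of $\xi_j$. Hence $z$ is $\mathcal C^1$ on all of $I$, with derivative $z'$.

The same holds for any other process satisfying (A), since (A) determines the finite-dimensional laws and (B) depends only on those laws. ∎

## Appendix D. Proof of Corollary 3

We use Kolmogorov's continuity theorem (Øksendal, 2003, Theorem 2.2.3): a process on a compact interval has a continuous modification if $\mathrm E|Y_t-Y_s|^\alpha\le c|t-s|^{1+\beta}$ for some $\alpha,\beta,c>0$ and all $s,t$.

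Let $X$ be a centred GP on $[a,b]$ with a $\mathcal C^3$ kernel. Then $r=\partial_x\partial_yk$ is Lipschitz, so (7) gives $\mathrm E(X'_t-X'_s)^2\le c|t-s|$ for some $c$. The increment is centred and Gaussian, so $\mathrm E(X'_t-X'_s)^4\le3c^2|t-s|^2$. Thus $X'$ has a continuous modification $Y$.

The Riemann sums of $Y$ over $[a,t]$ converge pathwise to $\int_a^tY_u\,du$. They also converge in $L^2$ to $X_t-X_a$, because $X$ is a $\mathcal C^1$ curve in $L^2$. Hence $X_a+\int_a^tY_u\,du$ is a modification of $X$ with $\mathcal C^1$ paths and derivative $Y$. Adding a $\mathcal C^1$ mean preserves the smoothness of the paths.

Use such a modification for each $X^j$ in Appendix C. By (8), the paths of $z$ are $\mathcal C^1$ on each $I_j$ with derivative $z'$. By (1), their values and derivatives match at the boundary times. ∎

## References

D. Bolin, J. Cordeiro, A. Simas, and J. Wallin. Intrinsic Gaussian fields and exact nonparametric regression on metric graphs. arXiv:2612.00214, 2026.

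R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

A. G. Journel and C. J. Huijbregts. *Mining Geostatistics*. Academic Press, 1978.

Y.-L. Kom Samo and S. J. Roberts. String Gaussian process kernels. arXiv:1506.02239, 2015.

Y.-L. Kom Samo and S. J. Roberts. String and membrane Gaussian processes. *Journal of Machine Learning Research*, 17(131):1–87, 2016. arXiv:1507.06977.

M. Loève. *Probability Theory II*. Springer, fourth edition, 1978.

B. Øksendal. *Stochastic Differential Equations: An Introduction with Applications*. Springer, 2003.

C. Park and D. Apley. Patchwork kriging for large-scale Gaussian process regression. *Journal of Machine Learning Research*, 19, 2018. arXiv:1701.06655.

S. Reece, R. Garnett, M. Osborne, and S. Roberts. Anomaly detection and removal using non-stationary Gaussian processes. arXiv:1507.00566, 2015.

T. Sottinen and A. Yazigi. Generalized Gaussian bridges. *Stochastic Processes and their Applications*, 124, 2014. arXiv:1205.3405.

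*Tying up loose ends: Boundary conditions for splines and Gaussian processes*. arXiv:2612.37959, 2026.

J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth. Pathwise conditioning of Gaussian processes. *Journal of Machine Learning Research*, 22, 2021. arXiv:2011.04026.
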